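# Redrawing Versus Reusing Samples in Multi-Agent Reinforcement Learning with Submodular Trajectory Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential greedy policy optimization for $N$ agents with decoupled dynamics and a monotone submodular trajectory reward. Each agent is optimized against $K$ sampled runs of its predecessors. These runs can be redrawn for every agent, which keeps the reward estimates unbiased, or drawn once and reused. We determine the worst-case approximation factor of both rules for every $K$, and find that reuse is better for large teams. Let $q=1-c_m$, where $c_m$ is the pre-window curvature, so that exact evaluation guarantees $q/(1+q)$. With redrawn samples, the factor is $\Theta(q/\log N)$, with constants independent of $K$. With reused samples, its infimum over team sizes is exactly $q/(2(1+q))$ for every $K$. For coverage rewards, which include traffic monitoring, $\lceil 2/\epsilon^2\rceil$ reused samples recover the exact-evaluation guarantee up to $1-\epsilon$. For general rewards, we obtain the same conclusion from a number of redrawn samples that is polylogarithmic in the problem size.

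## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), the joint state space grows exponentially with the team. When the reward is submodular, this growth can be avoided by optimizing one agent at a time for its marginal contribution. Under stochastic dynamics, that contribution is an expectation over the trajectories of all earlier agents and is estimated by sampling. The number of samples multiplies the number of reward evaluations.

Zolfimoselo, Geroliminis, and Kamgarpour [1] follow this approach in Greedy Windowed Policy Optimization (GWPO). Two features of their work motivate ours. First, GWPO redraws all predecessor trajectories for each agent, whereas the earlier algorithm of Chen et al. [2] samples each agent once and reuses the result. Second, the return of GWPO barely changes when the number of samples grows from $17$ to $172{,}952$ [1, Table 2]. Its additive error bound gives no guarantee at the lower end of this range.

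In this paper, we ask what sequential optimization guarantees from a fixed number of samples, and whether those samples should be redrawn. Redrawing appears safer, since adaptive reuse of data can cause overfitting [10]. However, a gap in a stored sample can be filled only once, while new samples can show new gaps to each agent. We show that this difference costs a factor of order $\log N$, and never more.

### 1.1 Related Work

**Submodular RL and MARL.** Sequential greedy selection achieves a factor of $1/2$ with exact marginal gains [3]. Chen et al. [2] extend this factor to time-additive submodular MARL, and [1] obtains $\frac{1-c_m}{2-c_m}$ for trajectory rewards. Both results carry an additive error proportional to the team size and the horizon, and their sample sizes grow with the state space. Guarantees for a single agent [4, 5] do not involve predecessor sampling.

**Submodular optimization from samples.** Karimi et al. [6] give additive guarantees for stochastic coverage objectives. Dütting et al. [7] obtain a constant factor for online combinatorial allocation from one sample per bidder. In both settings the sampled distributions are fixed in advance. Here, each distribution is a policy that was fitted to earlier samples.

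**Adaptivity gaps.** Bradac, Singla, and Zuzic [9], improving on [8], show that resampling the outcomes along a random path of an adaptive strategy preserves half of its submodular value. They also show that this factor is tight. The guarantee in our Theorem 3 follows by combining their argument with the greedy analysis, and we borrow geometric weights from their tight example. The new part of that theorem is that the loss persists for every number of samples.

We are not aware of an earlier separation between the two sampling rules, or of a tight bound for either rule at a given sample size.

### 1.2 Contributions

Write $q=1-c_m$. All guarantees below are multiplicative, hold in expectation over the samples, and compare with the optimal global history-dependent policy.

1. We prove that GWPO has worst-case factor $\Theta(q/\log N)$ for every sample size $K$ (Theorem 1). One sample attains this order, and no $K$ chosen independently of the state space improves it.
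2. We show that GWPO attains $(1-\epsilon)\frac q{1+q}$ with polylogarithmically many samples for fixed $m$ and $\epsilon$, without dependence on the scale of the rewards (Theorem 2).
3. We prove that reusing samples gives the exact worst-case factor $\frac{q}{2(1+q)}$ for every $K$ (Theorem 3).
4. For coverage rewards, we improve this factor to $e^{-\sqrt{2/K}}\frac q{1+q}$, independently of the team size, horizon, and state space (Theorem 4).

## 2 Problem Setting

We first fix notation and recall the model of [1]. We then define the two sampling rules and compare them on an example.

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. For a set function $F$, write $\Delta(X\mid B)=F(X\cup B)-F(B)$. For a set $B$ of time-state pairs, $B_{t:t'}$ is its part with times between $t$ and $t'$. For a family of sets $X=(X_1,\dots,X_n)$, the *thinned union* $X[\mu]$ is obtained by keeping each member independently with probability $\mu$ and taking the union of those kept.

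### 2.2 Submodular Multi-Agent MDP

There are $N$ agents, a horizon $H$, and finite local state and action spaces $\mathcal S$ and $\mathcal A$. Initial states are independent. Given the current states and actions, the agents move independently, each by its own time-dependent kernel that depends only on its own state and action. A trajectory $\tau=\{(t,s_t):0\le t\le H\}$ is a subset of $\mathcal V=\{0,\dots,H\}\times\mathcal S$.

The reward $F:2^{\mathcal V}\to\mathbb R_{\ge0}$ is monotone submodular with $F(\emptyset)=0$. The return $J(\boldsymbol\pi)$ is the expected reward of the union of all trajectories. Its maximum over policies that observe the full joint history is $J^*$, which we assume is positive. The class $\Pi_m^{\rm loc}$ contains the policies that use only the agent's own last $m+1$ states and the time.

**Definition 1 (Pre-window curvature [1]).** The number $c_m$ is the least $c\in[0,1]$ such that $\Delta(x\mid B\cup Z)\ge(1-c)\Delta(x\mid Z)$ for all $x=(t,s)$, $B\subseteq\mathcal V_{0:t-m-1}$, and $Z\subseteq\mathcal V$.

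Throughout, $q=1-c_m>0$. The *windowed gain* of a trajectory is
$$\Gamma(\tau\mid Z)=\sum_{t=0}^H\Delta\big((t,s_t)\mid\tau_{t-m:t-1}\cup Z\big).$$
Telescoping over time, and then using Definition 1 and submodularity, gives
$$q\,\Gamma(\tau\mid Z)\le\Delta(\tau\mid Z)\le\Gamma(\tau\mid Z).\tag{1}$$

**Definition 2 (Coverage reward).** A coverage reward has the form $F(B)=\sum_{A\subseteq\mathcal V}w_A\mathbf 1\{B\cap A\ne\emptyset\}$ with $w_A\ge0$.

**Remark 1.** The traffic-monitoring reward of [1] is a coverage reward. It pays a road's weight when the road is first monitored, and a fraction $1-e^{-\beta\ell}$ of that weight when it is monitored again after $\ell$ steps. Split time into intervals by cutting between consecutive steps independently with probability $1-e^{-\beta}$. The reward of a road is then its weight times the expected number of intervals in which it is monitored.

### 2.3 Two Sampling Rules

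**Algorithm 1 (Sequential optimization with $K$ samples).** For $i=1,\dots,N$:

1. Form training sets $Z_i^1,\dots,Z_i^K$, which are empty for $i=1$, by one of two rules.
   - **Redraw.** Each $Z_i^k$ is the union of new independent runs of $\bar\pi_1,\dots,\bar\pi_{i-1}$.
   - **Reuse.** Each $Z_i^k$ is the union of $Z_{i-1}^k$ and one new independent run of $\bar\pi_{i-1}$.
2. By backward induction, choose $\bar\pi_i\in\Pi_m^{\rm loc}$ to maximize
$$\widehat G_i(\pi)=\frac1K\sum_{k=1}^K\mathbb E_{\tau\sim\pi}\,\Gamma(\tau\mid Z_i^k).$$

With the first rule, this is GWPO. The second is the sampling rule of [2]. Both use $O(NH|\mathcal S|^{m+1}K)$ evaluations of $F$.

**Problem statement.** Let $\bar J=\mathbb E\,J(\bar{\boldsymbol\pi})$, where the expectation is over the training sets. Fix $m\ge0$ and $q\in(0,1]$. Let $\rho_{\rm redraw}(N,K)$ and $\rho_{\rm reuse}(N,K)$ be the infima of $\bar J/J^*$ over all instances with $N$ agents and $c_m=1-q$. Our goal is to determine these factors. All our upper and lower bounds hold for every tie-breaking rule.

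### 2.4 Monitoring Example

Let $H=K=1$ and $m=0$. There are $n=\lceil2N/\log_2N\rceil$ shared roads, each of value $1$. An agent can attempt to monitor one shared road and succeeds with probability $1/2$. Alternatively, it can monitor a private road of value $1/3$. Hence $N/3\le J^*\le N/3+n$. An agent makes an attempt exactly when its training set leaves a shared road unmonitored.

Suppose that $n_j$ predecessors have chosen road $j$. By convexity, a redrawn sample monitors every shared road with probability
$$\prod_j(1-2^{-n_j})\le\exp(-n2^{-N/n})\le\exp(-n/\sqrt N).$$
Almost all agents therefore choose shared roads, and $\bar J/J^*=O(1/\log N)$.

Under reuse, each attempt adds a road to the stored sample with probability $1/2$. At most $2n$ agents make an attempt in expectation, so $\bar J/J^*\to1$.

## 3 Algorithms and Analysis

We first reduce both rules to a comparison between the return and the gains seen in training. We then make this comparison for each rule.

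### 3.1 In-Sample Value

For each agent, draw a *test trajectory* $\tau_i\sim\bar\pi_i$ that the algorithm never sees. Write $\boldsymbol\tau_{<i}=(\tau_1,\dots,\tau_{i-1})$, and let $Y_i$ be its union. The expected return and the *in-sample value* are
$$\bar J=\sum_{i=1}^N\mathbb E\,\Delta(\tau_i\mid Y_i),\qquad\widehat J=\frac1K\sum_{k=1}^K\sum_{i=1}^N\mathbb E\,\Delta(\tau_i\mid Z_i^k).$$
Under reuse, define $Z_{N+1}^k$ by one further sampling step.

**Lemma 1.**

(i) With redrawn samples, $J^*\le\bar J+\sum_i\mathbb E\,\widehat G_i(\bar\pi_i)\le\bar J+\widehat J/q$.

(ii) With reused samples, $\widehat J=\frac1K\sum_k\mathbb E\,F(Z_{N+1}^k)$ and $J^*\le(1+1/q)\widehat J$.

*Proof sketch.* Apply the greedy argument of [1, 3] to the test run in (i) and to each stored run in (ii). Appendix A gives the details.

### 3.2 Redrawn Samples

**Theorem 1.** For all $N\ge2$ and $K\ge1$,
$$\frac q{q+48\lceil\log_2N\rceil}\le\rho_{\rm redraw}(N,K)\le\frac{3q}{\ln N}.$$

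*Proof sketch.* For the guarantee, we prove $\widehat J=O(\log N)\,\bar J$. A union bound is unavailable because the state space is arbitrary. We instead arrange partial resamplings of a training set in a binary tree and fit a policy at each leaf. If the policies overfit heavily, their combined value nearly doubles at each level, which cannot continue for more than $O(\log N)$ levels. To control the overlap between sibling subtrees, we thin the leaves at geometrically spaced rates, over which the overlaps telescope.

For the matching instance, each agent can list the outcomes in its training sets. Listed outcomes barely reduce its marginal gain, while other outcomes reduce it geometrically. Appendices B.1 and D.2 give the proofs.

The state space of this instance grows with $K$. The next theorem shows that rapid growth is necessary.

**Theorem 2.** Let $\epsilon\in(0,1)$, and suppose that
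$$K\ge\frac{17L^2}{\epsilon^2},\qquad L=\left\lceil\ln\frac{4N(H+1)^2|\mathcal S|^{m+1}(K+1)}\epsilon\right\rceil.$$
Then redrawn samples give $\bar J\ge(1-\epsilon)\frac q{1+q}J^*$.

To reach the same relative accuracy, [1, Theorem 2] requires a sample size of order $(NHR/J^*)^2\epsilon^{-2}$ times a logarithm, where $R$ is the largest reward of one visit. Theorem 2 replaces the unbounded factor $(NHR/J^*)^2$ by a second logarithm.

*Proof sketch.* A sampled marginal gain rarely exceeds a constant times its mean against a thinned team. We use that mean in place of $R$ in a Chernoff bound (Appendix B.2).

### 3.3 Reused Samples

**Theorem 3.** For every $K\ge1$,
$$\inf_N\rho_{\rm reuse}(N,K)=\frac q{2(1+q)}=\frac{1-c_m}{2(2-c_m)}.$$

For time-additive rewards, the factor is $1/4$. Together, Theorems 1 and 3 show that for large teams one reused sample has a better worst case than any fixed number of redrawn samples. With $K=1$, each agent needs to share only one simulated trajectory with its successors.

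*Proof sketch.* The argument of [9] gives $\widehat J\le2\bar J$. For tightness, we define a reward recursively on a tree whose branches are indexed by $K$-sets of outcomes. All $K$ stored runs attain nearly its maximum, while the test run attains about half. Appendices C.1 and D.3 give the proofs.

For coverage rewards, additional samples remove this loss at a rate that does not depend on the instance.

**Theorem 4.** For a coverage reward, reused samples give
$$\bar J\ge e^{-\sqrt{2/K}}\,\frac q{1+q}\,J^*.$$

*Proof sketch.* For each set $A$ in Definition 2, we compare its empirical and true probabilities of being missed. Three telescoping identities bound the bias in terms of the expected coverage, however the policies depend on the samples (Appendix C.2). The algorithm does not need the coverage representation.

## 4 Numerical Comparison

We evaluate the bounds on the traffic instance of [1], without running new simulations. It has $N=H=20$, $m=3$, $c_m=e^{-1.6}$, and $R\approx0.0105$. Exact evaluation guarantees a factor of $0.444$.

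The experiments of [1] use $K=173$. At their confidence level of $1-10^{-6}$, their theorem subtracts about $3.0$ from $J^*$. Since $J^*\le N(H+1)R\approx4.4$, it certifies less than $0.15\,J^*$. At $K=17$, it certifies nothing.

With the same number of reward evaluations and reused samples, Theorem 4 certifies $0.39\,J^*$ in expectation at $K=173$ and $0.31\,J^*$ at $K=17$. Theorem 3 certifies $0.22\,J^*$ at $K=1$.

## 5 Conclusion

We determined the worst-case cost of using a fixed number of samples in sequential policy optimization. Relative to the exact-evaluation guarantee, redrawing loses a factor of order $\log N$, and reuse loses exactly a factor of two. For coverage rewards, the loss under reuse vanishes as $K$ grows. We have not determined the best constant in Theorem 1 or the best dependence on $K$ in Theorems 2 and 4.

# Appendix

## A Proof of Lemma 1

We use [1, Lemma 4]. It states that for every joint history-dependent policy and every agent, some policy in $\Pi_m^{\rm loc}$ reproduces the law of that agent's last $m+1$ states at each time. Let $\pi_i^\circ$ be such a policy for agent $i$ under an optimal joint policy. It does not depend on the samples.

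Fix sets $B_1,\dots,B_N\subseteq B$. Monotonicity and submodularity bound the reward of an optimal run $(\tau_i^*)_i$ by $F(B)+\sum_i\Delta(\tau_i^*\mid B_i)$. Each term of $\Gamma$ depends on at most $m+1$ consecutive states, so (1) gives
$$J^*\le F(B)+\sum_i\mathbb E_{\tau\sim\pi_i^\circ}\Gamma(\tau\mid B_i).\tag{2}$$
The optimality of $\bar\pi_i$ and (1) also give
$$\sum_i\mathbb E\,\widehat G_i(\pi_i^\circ)\le\sum_i\mathbb E\,\widehat G_i(\bar\pi_i)\le\widehat J/q.\tag{3}$$

For (i), set $B_i=Y_i$ and $B=Y_{N+1}$ in (2), and take expectations. Since $Y_i$ and $Z_i^k$ have the same law, the sum becomes the left side of (3).

For (ii), condition on $Z_i^k$ and $\bar\pi_i$. The run added to $Z_i^k$ then has the same law as $\tau_i$, and telescoping gives the formula for $\widehat J$. Now set $B_i=Z_i^k$ and $B=Z_{N+1}^k$ in (2), average over $k$, take expectations, and apply (3). ∎

## B Analysis of Redrawn Samples

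Condition on the algorithm's history up to the choice of $\bar\pi_{i-1}$. The $K$ training runs for agent $i$ and the test run $\boldsymbol\tau_{<i}$ are then independent and identically distributed, each with independent components. Moreover, $\boldsymbol\tau_{<i}$ is independent of the training runs, $\bar\pi_i$, and $\tau_i$ jointly.

Telescoping over a thinned test run gives, for $\lambda\in(0,1]$,
$$\sum_i\mathbb E\,\Delta(\tau_i\mid\boldsymbol\tau_{<i}[\lambda])=\frac1\lambda\,\mathbb E\,F(\boldsymbol\tau_{<N+1}[\lambda])\le\frac{\bar J}\lambda.\tag{4}$$

### B.1 The Guarantee in Theorem 1

For a fixed family $X$, a fixed set $C$, and $\theta\in[0,1]$, telescoping and submodularity give the standard sampling inequality [11]
$$\mathbb E\,\Delta(X[\theta]\mid C)\ge\theta\,\Delta(X[1]\mid C).\tag{5}$$

The next lemma is the main step. Its use of conditionally independent copies is in the spirit of [12].

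**Lemma 2.** Let $X=(X_1,\dots,X_n)$ consist of independent random subsets of $\mathcal V$. Let $y\subseteq\mathcal V$ be a random set that may depend on $X$ arbitrarily, and let $X'$ be a copy of $X$ independent of $(X,y)$. Define
$$a(\mu)=\mathbb E\,\Delta(y\mid X[\mu]),\qquad g(\mu)=\mathbb E\,\Delta(y\mid X'[\mu]).$$
For every $\mu\in(0,1]$ and integer $\ell\ge1$,
$$a(\mu)\le\frac27\,a\Big(\frac\mu2\Big)+\frac{16}7\,g\Big(\frac\mu{8\ell}\Big)+g(1)+2^{-\ell}\,\mathbb E\,F(X[1]).$$

*Proof.* Set $d=4\ell$, $\lambda=\mu/(8\ell)$, and $\theta=1/8$.

*Step 1 (a tree of samples).* Color the indices in $[n]$ independently. Color $0$ has probability $\mu/2$, each color in $[d]$ has probability $\lambda$, and color $d+1$ has probability $1-\mu$.

Take a complete binary tree of depth $d$. At each node of depth $j$, independently draw the components of $X$ with color $j$. At each leaf, also draw those with color $d+1$. The path to a leaf $u$ now carries a full copy $X^u$ of $X$. Independently for each leaf, draw $y_u$ from the law of $y$ given $X=X^u$. The pair $(X^u,y_u)$ has the law of $(X,y)$ and is independent of the coloring.

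For a node $w$ of depth $j$, let $C_w$ be the union of the sets with colors $0,\dots,j$ on the path to $w$. Let $A_w$ be the family of sets $y_u$ at the leaves below $w$. For $x\in(0,1]$, define
$$e_j(x)=\frac{\mathbb E\,\Delta(A_w[x]\mid C_w)}{2^{d-j}x}.$$
By symmetry, this depends on $w$ only through $j$. At the leaves, $e_d(x)=a(\mu)$.

At the root, take $X'$ independent of the tree. The inequality $\Delta(A\mid C)\le F(X'[1])+\Delta(A\mid X'[1])$ and subadditivity give
$$e_0(x)\le g(1)+\frac{\mathbb E\,F(X[1])}{2^dx}.\tag{6}$$

*Step 2 (the loss at one level).* Let $w,w'$ be siblings of depth $j$ with parent $p$. Using independent thinnings, define
$$h(x,z)=2^{j-d}\,\mathbb E\,\Delta(A_w[x]\cup A_{w'}[z]\mid C_w),$$
$$\alpha(x)=\frac{h(x,0)}x,\qquad\beta(x)=\frac{h(0,x)}x,\qquad I(x)=\alpha(x)+\beta(x)-\frac{h(x,x)}x.$$
Then $\alpha=e_j$. Subadditivity and monotonicity give $0\le I\le\beta$. Since $C_p$ is contained in both $C_w$ and $C_{w'}$,
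$$\Delta(A_w[x]\cup A_{w'}[x]\mid C_p)\ge\Delta(A_{w'}[x]\mid C_{w'})+\Delta(A_w[x]\mid A_{w'}[x]\cup C_w).$$
Taking expectations and dividing by $2^{d-j+1}x$ yields
$$e_j(x)-e_{j-1}(x)\le I(x)/2.\tag{7}$$

The set $C_w$ contains the color-$0$ sets, so subadditivity over leaves gives $\alpha(x)\le a(\mu/2)$. It also contains the color-$j$ sets drawn at $w$. Their union has the law of $X'[\lambda]$ and is independent of each single $y_u$ below $w'$. Hence $\beta(x)\le g(\lambda)$.

*Step 3 (telescoping over thinning rates).* Applying (5) to the second argument of $h$ and then to the first gives
$$h(\theta x,\theta x)\ge(1-\theta)h(\theta x,0)+\theta(1-\theta)h(0,x)+\theta^2h(x,x).$$
This rearranges to
$$I(\theta x)\le\theta\big(\alpha(\theta x)-\alpha(x)\big)+\beta(\theta x)-\beta(x)+\theta I(x).$$
Sum over $x=1,\theta,\dots,\theta^{\ell-1}$. Using $\alpha\ge0$, $I\ge0$, and $I(1)\le\beta(1)$, we obtain
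$$\sum_{l=1}^\ell I(\theta^l)\le\frac{\theta\alpha(\theta^\ell)+\beta(\theta^\ell)}{1-\theta}\le\frac17a(\mu/2)+\frac87g(\lambda).\tag{8}$$

Finally, sum (7) over $j\in[d]$ and average over $x\in\{\theta,\dots,\theta^\ell\}$. The total loss is at most $d/(2\ell)=2$ times the right side of (8). Each of these rates satisfies $2^dx\ge2^\ell$, so (6) completes the proof. ∎

To prove the guarantee, let $\ell=\lceil\log_2N\rceil$. For each $i$ and $k$, apply Lemma 2 conditionally, with $X$ the $k$-th training run of agent $i$, $y=\tau_i$, and $X'=\boldsymbol\tau_{<i}$. Let $Q(\mu)$ be the expectation of $a(\mu)$, summed over $i$ and averaged over $k$. Then $Q(1)=\widehat J$. By (4), $\mathbb E\,F(Y_i)\le\bar J$, and $N2^{-\ell}\le1$,
$$Q(\mu)\le\frac27Q(\mu/2)+\Big(\frac{128\ell}{7\mu}+2\Big)\bar J.$$
The number $Q^*=\sup_{0<\mu\le1}\mu Q(\mu)$ is finite, and it satisfies
$$Q^*\le\frac47Q^*+\Big(\frac{128\ell}7+2\Big)\bar J.$$
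Thus $\widehat J\le Q^*\le\frac{128\ell+14}3\bar J\le48\ell\bar J$. Lemma 1(i) gives the guarantee. ∎

### B.2 Proof of Theorem 2

We first prove a moment version of the amplification inequality for monotone events [13]. For a nonnegative, nonincreasing set function $\phi$ and a family $X$ with independent members,
$$\mathbb E\,\phi(X[1])^L\le\big(\mathbb E\,\phi(X[1/L])\big)^L.\tag{9}$$
For one member, the arithmetic-geometric mean inequality gives
$$\mathbb E\,\phi(X_1)^L\le\phi(\emptyset)^{L-1}\,\mathbb E\,\phi(X_1)\le\Big(\frac{(L-1)\phi(\emptyset)+\mathbb E\,\phi(X_1)}L\Big)^L.$$
Averaging over one thinned member leaves a nonnegative, nonincreasing function of the union of the others. Induction therefore proves (9).

Fix agent $i$ and condition on the earlier history. For each time $t$ and each sequence of the last $\min(t,m)+1$ states, let $\phi(Z)$ be the corresponding term of $\Gamma(\cdot\mid Z)$. There are at most $(H+1)|\mathcal S|^{m+1}$ such functions. Set
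$$r=\mathbb E\,\phi(Y_i),\qquad r'=\mathbb E\,\phi(\boldsymbol\tau_{<i}[1/L]),\qquad b=e\,r'.$$
If $b=0$, all sampled values vanish. Otherwise, (9) and Markov's inequality give $\Pr(\phi(Z_i^k)>b)\le e^{-L}$.

The independent variables $\xi_k=\min\{\phi(Z_i^k),b\}$ satisfy $\mathbb E(1+\epsilon)^{\xi_k/b}\le e^{\epsilon r/b}$ by convexity. Their sum therefore exceeds $(\epsilon Kr+bL)/\ln(1+\epsilon)$ with probability at most $e^{-L}$. We have $\epsilon/\ln(1+\epsilon)\le1+\epsilon/2$ and $K\ge6eL^2/\epsilon^2$. Hence, except with probability $(K+1)e^{-L}$,
$$\frac1K\sum_k\phi(Z_i^k)\le\Big(1+\frac\epsilon2\Big)\Big(r+\frac\epsilon{6L}r'\Big).\tag{10}$$
By the choice of $L$, (10) holds for all the functions $\phi$ except with probability $\epsilon/(4N(H+1))$. On the exceptional event, we use $\widehat G_i(\bar\pi_i)\le(H+1)J^*$, which follows from $\Gamma(\tau\mid Z)\le(H+1)F(\tau)$.

Sum (10) along $\tau_i$ and over the agents, and take expectations. By (1) and (4), the terms $r$ total at most $\bar J/q$, and the terms $r'$ total at most $L\bar J/q$. Lemma 1(i) now gives
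$$J^*\le\bar J+\Big(1+\frac{3\epsilon}4\Big)\frac{\bar J}q+\frac\epsilon4J^*.$$
The theorem follows because $(1-\epsilon/4)/(1+3\epsilon/4)\ge1-\epsilon$. ∎

## C Analysis of Reused Samples

### C.1 The Guarantee in Theorem 3

We give the argument of [9] in our notation. Fix $k$, and let $\tau_i^k$ be the run added to $Z_i^k$. Telescoping $F(Y_i\cup Z_i^k)$ over $i$ and using submodularity gives
$$F(Z_{N+1}^k)\le F(Y_{N+1}\cup Z_{N+1}^k)\le\sum_i\big(\Delta(\tau_i\mid Y_i)+\Delta(\tau_i^k\mid Y_i)\big).$$
Given $Y_i$ and $\bar\pi_i$, the trajectories $\tau_i$ and $\tau_i^k$ have the same law. Hence $\widehat J\le2\bar J$, and Lemma 1(ii) applies. ∎

### C.2 Proof of Theorem 4

By Lemma 1(ii), it suffices to prove $\widehat J\le e^{\sqrt{2/K}}\bar J$. We do so separately for each set $A$ in Definition 2.

Let $x_i$ be the probability that a run of $\bar\pi_i$ meets $A$, and let $p_i=\prod_{j\le i}(1-x_j)$. Let $\hat p_i$ be the fraction of the sets $Z_{i+1}^k$ that miss $A$. The coefficients of $w_A$ in $\widehat J$ and $\bar J$ are
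$$a=\mathbb E(1-\hat p_N),\qquad b=\mathbb E(1-p_N).$$
Put $D_i=\hat p_i-p_i$ and $z_i=1-(1-x_i)^2$, so that $D_0=0$ and $p_0=1$.

Let $\mathbb E_i$ denote expectation given the history through the choice of $\bar\pi_i$. Under this conditioning, $K\hat p_i$ is binomial with parameters $K\hat p_{i-1}$ and $1-x_i$. Therefore,
$$\begin{aligned}
\mathbb E_i[D_ip_i]&=(1-z_i)D_{i-1}p_{i-1},\\
\mathbb E_i[D_i^2]&=(1-z_i)D_{i-1}^2+\hat p_{i-1}x_i(1-x_i)/K,\\
p_i^2&=(1-z_i)p_{i-1}^2.
\end{aligned}$$
Sum each identity over $i$. Using $a-b=-\mathbb E D_N$ and $a=\mathbb E\sum_i\hat p_{i-1}x_i$, we obtain
$$\begin{aligned}
\mathbb E\Big[-D_N(1-p_N)+\sum_iz_iD_{i-1}p_{i-1}\Big]&=a-b,\\
\mathbb E\Big[D_N^2+\sum_iz_iD_{i-1}^2\Big]&\le a/K,\\
\mathbb E\Big[(1-p_N)^2+\sum_iz_ip_{i-1}^2\Big]&=2b.
\end{aligned}$$
The Cauchy–Schwarz inequality gives $a-b\le\sqrt{2ab/K}$. If $a\le b$, there is nothing to prove. Otherwise $b>0$, and
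$$\ln(a/b)\le\sqrt{a/b}-\sqrt{b/a}\le\sqrt{2/K}.\qquad∎$$

## D Worst-Case Instances

### D.1 Instances with Prescribed Pre-Window Curvature

Both constructions start from a *one-step problem*. It has a nonzero monotone submodular function $f:2^U\to[0,1]$ on a finite set $U$, with $f(\emptyset)=0$. Agent $i$ chooses either one of its lotteries over $U$ or a private prize of value $\sigma_i>0$. We embed this problem in an MDP with $c_m=1-q$.

The states are the elements of $U$, prize states $o_1,\dots,o_N$, and a common initial state. The first action of agent $i$ draws from a lottery or moves to $o_i$, and the state then stays fixed. Surplus actions in the common action space lead to $o_i$.

For an integer $T\ge2$, mark the times $t_l=1+(l-1)(m+1)$ for $l\in[T]$, and set $H=t_T$. Split $[T]$ into random intervals $W$ by cutting each gap independently with probability $q$. Define the monotone submodular reward
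$$F(B)=\mathbb E\sum_Wf\big(\{u\in U:(t_l,u)\in B\text{ for some }l\in W\}\big)+T\sum_i\sigma_i\mathbf 1\{(1,o_i)\in B\}.$$

**Lemma 3.** This reward has $c_m=1-q$. In Algorithm 1, each agent chooses an option with the largest empirical marginal value in the one-step problem. A run whose lottery outcomes form $D\subseteq U$ and whose prizes total $\sigma$ has reward $(1+q(T-1))f(D)+T\sigma$.

*Proof.* Only visits $x=(t_l,u)$ with $u\in U$ have marginal gains that depend on earlier visits. Let $[l^-,l^+]$ be the interval containing $l$. Its endpoints are independent, and $\Pr(l^-=l)\ge q$. Let $v$ be the expected $f$-gain of $u$ given the states of $U$ that $Z$ visits at times $t_l,\dots,t_{l^+}$. Submodularity gives $\Delta(x\mid Z)\le v$. On the event $l^-=l$, visits before $t_l$ have no effect. Hence $\Delta(x\mid B\cup Z)\ge qv$ for every set $B$ of earlier visits, and $c_m\le1-q$. Equality holds for $Z=\emptyset$, $B=\{(t_1,u)\}$, and $x=(t_2,u)$ with $f(\{u\})>0$.

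A training set shows the same subset $D\subseteq U$ at every marked time. The $m$ steps before a marked time contain no marked time. A trajectory ending at $u\in U$ therefore has windowed gain $T(f(D\cup\{u\})-f(D))$, and one ending at $o_i$ has windowed gain $T\sigma_i$. The last claim holds because the expected number of intervals is $1+q(T-1)$. ∎

### D.2 The Upper Bound in Theorem 1

Let $\eta=(\ln N)/(2N)$, and let $M$ be a large integer. The elements of $U$ are triples $(i,R,\omega)$ with $i\in[N]$, a *tag* $\omega\in[M]$, and a *list* $R\subseteq[i-1]\times[M]$ of size at most $KN$. We say that $(i,R,\omega)$ *lists* $(j,R',\omega')$ if $(j,\omega')\in R$. No element lists itself, and no two elements list each other.

For $D\subseteq U$, let $n_y(D)$ be the number of elements of $D$ listed by $y$. Define
$$\Theta(D)=\eta\sum_{y\in D}(1+\eta)^{n_y(D)},\qquad f(D)=1-e^{-\Theta(D)}.$$

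**Lemma 4.** The function $f$ is monotone submodular.

*Proof.* Monotonicity follows from that of $\Theta$. Take distinct $u,v\notin D$, named so that $v$ does not list $u$. Let $a$, $b$, and $a+b+c$ be the increases of $\Theta$ when $u$, $v$, and both are added to $D$. Writing $w_y=\eta(1+\eta)^{n_y(D)}$, we have $b\ge w_v\ge\eta$ and
$$a=w_u+\eta\sum_{y\in D\text{ listing }u}w_y,\qquad 0\le c\le\eta w_u+\eta^2\sum_{y\in D\text{ listing }u\text{ and }v}w_y.$$
Thus $c\le\eta a\le ab$. Submodularity requires $1-e^{-a}-e^{-b}+e^{-a-b-c}\ge0$. After multiplication by $e^{a+b}$, the left side becomes
$$(e^a-1)(e^b-1)-(1-e^{-c})\ge ab-c\ge0.\qquad∎$$

Agent $i$ has one lottery for each list $R$, which returns $(i,R,\omega)$ with $\omega$ uniform. Its prize is $\sigma_i=2\eta/3$.

The tags in a training set are drawn after all lists in that set have been chosen. By a union bound, with probability at least $1-K^2N^4/M$, no training set contains one element that lists another.

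Assume this event, and consider the lottery of agent $i$ that lists everything in its $K$ training sets. If a training set has $n\le N$ elements of $U$, the gain of this lottery on it is $e^{-\eta n}(1-e^{-z})$, where
$$z=\eta(1+\eta)^n\le\frac{\ln N}{2\sqrt N}\le\frac1e.$$
We use $1-e^{-z}\ge z(1-z/2)$, $\ln(1+\eta)\ge\eta-\eta^2/2$, and $\eta^2N\le e^{-2}$. The gain is then at least
$$\eta\,e^{-\eta^2N/2}\Big(1-\frac1{2e}\Big)>\frac{2\eta}3.$$
Hence no agent takes its prize, and the return is at most $1+q(T-1)$.

Taking all prizes gives $J^*\ge T(\ln N)/3$. Since $F/T\le1+\sum_i\sigma_i$, the exceptional event contributes nothing as $M\to\infty$. Letting $T\to\infty$ proves $\rho_{\rm redraw}(N,K)\le3q/\ln N$. ∎

### D.3 The Upper Bound in Theorem 3

Let $M>K$, and let $\mathcal R$ be the family of $K$-element subsets of $[M]$. For nonnegative vectors $a=(a_\omega)_{\omega\in[M]}$ and $v=(v_R)_{R\in\mathcal R}$, write $|a|$ and $|v|$ for their sums. Define
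$$P(a,v)=|a|+|v|-\sum_{R}\sum_{\omega\notin R}a_\omega v_R,\qquad O=\{(a,v):|a|<1,\ |v|<1,\ P(a,v)<1\}.$$
Let $\Lambda=P$ on $O$ and $\Lambda=1$ elsewhere.

**Lemma 5.** The function $\Lambda$ is continuous, and its right partial derivatives lie in $[0,1]$. Substituting nonnegative monotone submodular functions for its coordinates gives a monotone submodular function.

*Proof.* On the region $|a|\le1$, $|v|\le1$, the partial derivatives of $P$ lie in $[0,1]$ and are nonincreasing in every coordinate. There we also have $P\ge1-(1-|a|)(1-|v|)$, so $P\ge1$ when $|a|=1$ or $|v|=1$. Thus $\Lambda$ is continuous, and $O$ is relatively open and downward closed.

The right partial derivatives of $\Lambda$ equal those of $P$ on $O$ and vanish elsewhere. They are therefore nonincreasing on the whole orthant. It follows that, for $z,z'\ge0$, the increment $\Lambda(z+z')-\Lambda(z)$ is nonnegative, nonincreasing in $z$, and nondecreasing in $z'$. Enlarging a set increases the coordinate values $z$ and decreases their marginal gains $z'$, which proves the last claim. ∎

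**The reward.** Fix $\eta\in(0,1)$ and $n$ with $(1-\eta)^n\le\eta$. The set $U$ contains a special element $\top$ and all pairs $(h,\omega)$, where $\omega\in[M]$ and $h$ is a sequence over $\mathcal R$ of length less than $n$. Set $f_h=0$ for sequences of length $n$. For shorter sequences, let $hR$ denote $h$ followed by $R$, and define
$$f_h(D)=\Lambda\Big(\big(\eta\mathbf 1\{(h,\omega)\in D\}\big)_\omega,\ \big((1-\eta)f_{hR}(D)\big)_R\Big).$$
Let $f(D)=1$ if $\top\in D$, and $f(D)=f_\emptyset(D)$ otherwise. By Lemma 5 and $f_\emptyset\le1$, the function $f$ is monotone submodular. A single pair $(h,\omega)$ with $h$ of length $i-1$ has value $\gamma_i=\eta(1-\eta)^{i-1}$.

**The agents.** There are $n+1$ agents. Agent $i\le n$ has one lottery for each $h$ of length $i-1$, which returns $(h,\omega)$ with $\omega$ uniform. Its prize is $(1-\eta)\gamma_i$. The last agent chooses between $\top$ and a prize of $2\eta$.

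Draw in advance the tags $\omega_i^1,\dots,\omega_i^K$ for the stored runs of agent $i$, and the tag $\omega_i^0$ for its test run. With probability at least $1-n(K+1)^2/M$, these $K+1$ tags are distinct for every $i\le n$. Assume this event. Put $R_i=\{\omega_i^1,\dots,\omega_i^K\}$ and $h_i=(R_1,\dots,R_{i-1})$.

On a set of the form $\{(h_j,\omega_j):j\le i\}$, the recursion starts from $f_{h_{i+1}}=0$, stays inside $O$, and reads
$$f_{h_j}=\begin{cases}\eta+(1-\eta)f_{h_{j+1}},&\omega_j\in R_j,\\ \eta+(1-\eta)^2f_{h_{j+1}},&\omega_j\notin R_j.\end{cases}\tag{11}$$

**The choices.** We show by induction that agent $i\le n$ chooses $h_i$. By (11), this lottery has gain $\gamma_i$ on every training set, which exceeds the prize.

Any other lottery $h'$ has gain at most $\gamma_i$ on every training set, by submodularity. Let $j$ be the first position at which $h'$ has an entry $R'\ne R_j$, and choose $k$ with $\omega_j^k\notin R'$. Adding $(h',\omega)$ to the $k$-th training set raises the coordinate $v_{R'}$ at $h_j$ by $\eta(1-\eta)^{i-j}$. The partial derivative in this coordinate is at most $1-\eta$, because $a_{\omega_j^k}=\eta$. Each of the $j-1$ levels above multiplies the increase by at most $1-\eta$. The gain on this training set is thus at most $(1-\eta)\gamma_i$, so $h_i$ is the unique best choice.

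After $n$ agents, every stored run has value $1-(1-\eta)^n$. The gain of $\top$ is at most $\eta$, so the last agent takes its prize.

**The returns.** The test run always falls in the second case of (11). Its $f$-value is therefore at most
$$\frac\eta{1-(1-\eta)^2}=\frac1{2-\eta}.$$
In comparison, the first $n$ agents can take prizes totaling at least $(1-\eta)^2$ while the last agent takes $\top$. Applying Lemma 3, and letting $M\to\infty$ and then $T\to\infty$, gives
$$\rho_{\rm reuse}(n+1,K)\le\frac{q/(2-\eta)+2\eta}{q+(1-\eta)^2}.$$
The right side tends to $q/(2(1+q))$ as $\eta\to0$. ∎
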